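# Terrains Are a Worst Case for Planar Local Search

Claude

*Autonomous unpublished manuscript*

**Abstract** Local search is a polynomial-time approximation scheme for guarding a 1.5-dimensional terrain, because any two guard sets have a planar exchange graph. Jartoux and Mustafa proved that this kind of analysis is tight for several problems on disks, and asked whether terrains escape their bound by having sparser exchange graphs.

We show that they do not. For every planar graph with $n$ vertices, none isolated, we build a terrain with $O(n)$ vertices on which guarding simulates the vertex cover problem of that graph. Hence, for every search radius $\lambda\ge3$, the locality gap of discrete or continuous terrain guarding *equals* the supremum of $|B|/|R|$ over all $\lambda$-expanding planar bipartite graphs on vertex sets $(B,R)$. By known results on these graphs, the gap is $8$ for $\lambda=3$, $4$ for $\lambda=4$, and $1+\Theta(\lambda^{-1/2})$ in general. A second construction gives a lower bound of $1+\Omega(\lambda^{-1/2})$ for orthogonal terrains.

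**Keywords** local search · terrain guarding · exchange graphs · planar separators

## 1 Introduction

A **terrain** $T$ is the graph of a continuous piecewise linear function on a compact interval. An **orthogonal terrain** is an $x$-monotone chain of horizontal and vertical edges. In both cases two points **see** each other if the segment joining them never passes strictly below $T$.

**Terrain guarding:** given $T$, a set $\mathscr C\subseteq T$ of candidates and a set $\mathscr X\subseteq T$ of targets, find a smallest **guard set**, that is, a finite subset of $\mathscr C$ from which every target is seen.

There are four standard versions. In the discrete one, $\mathscr C$ and $\mathscr X$ are finite sets given in the input. In the two vertex versions, $\mathscr C$ is the vertex set of $T$, and $\mathscr X$ is either the vertex set or all of $T$. In the continuous one, $\mathscr C=\mathscr X=T$. All our results on terrains hold for each of the four.

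King and Krohn [11] proved that terrain guarding is NP-hard, and Bonnet and Giannopoulos [3] extended this to orthogonal terrains. Gibson, Kanade, Krohn and Varadarajan [8] showed that local search is a polynomial-time approximation scheme (PTAS). Friedrichs et al. [7] carried that scheme over to the continuous version.

### 1.1 Local search and exchange graphs

A feasible solution $\mathscr S$ of a minimization problem is **$\lambda$-locally optimal** if no feasible $\mathscr S'$ satisfies both $|\mathscr S'|<|\mathscr S|$ and $|\mathscr S\setminus\mathscr S'|\le\lambda$. These are the solutions at which local search with radius $\lambda$ stops. The **locality gap** at radius $\lambda$ is the supremum of $|\mathscr S|/\mathrm{OPT}$ over all instances and all such $\mathscr S$.

An **exchange graph** of two guard sets $\mathscr S$ and $\mathscr O$ is a bipartite graph on $(\mathscr S\setminus\mathscr O,\mathscr O\setminus\mathscr S)$ such that each target not seen from $\mathscr S\cap\mathscr O$ is seen by both ends of some edge. Geometry enters the analysis only through the following result.

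**Theorem A** ([8]; see also [10]). *Any two guard sets of a terrain have a planar exchange graph.*

The result is proved there for finitely many targets. This loses nothing: it suffices to keep one target among all those seen by the same subset of $\mathscr S\cup\mathscr O$.

A bipartite graph on $(B,R)$ is **$\lambda$-expanding** if every $B'\subseteq B$ with $|B'|\le\lambda$ has a neighborhood $N(B')$ of size at least $|B'|$. For $\lambda\ge3$, let
$$\gamma(\lambda)=\sup\left\{\frac{|B|}{|R|}:\ (B,R;E)\text{ is planar and $\lambda$-expanding},\ R\ne\emptyset\right\}.$$
This is the best guarantee that can be deduced from the planarity of exchange graphs alone.

**Theorem B.** *We have $\gamma(3)=8$* [4] *and $\gamma(4)=4$* [1]. *As $\lambda\to\infty$, we have $\gamma(\lambda)=1+O(\lambda^{-1/2})$* [5,13] *and $\gamma(\lambda)=1+\Omega(\lambda^{-1/2})$* [9].

### 1.2 Are terrains easier?

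Jartoux and Mustafa [9] realized their expanding graphs with disks, which settles the order of the locality gap for five packing and covering problems. They left terrain guarding open. Their closing question is whether its exchange graphs are sparser than general planar graphs, and how small their separators are.

There is reason to suspect that terrains are special. Disks can represent any planar graph, whereas visibility on a terrain obeys the restrictive *order claim* [2]: if $a,b,c,d$ appear from left to right, $a$ sees $c$ and $b$ sees $d$, then $a$ sees $d$. The hardness proofs of [11,3] work around it by copying a whole truth assignment back and forth across a valley. This increases the size of a planar formula quadratically, and does not preserve ratios between solutions.

## 2 Our results

### 2.1 Graphs simulated by terrains

Let $G=(V,E)$ be a graph. In the next definition loops are allowed, and a vertex with a loop belongs to every vertex cover. We say that $T$ **simulates** $G$ if $T$ has vertices $g_v$ for $v\in V$ and $w_e$ for $e\in E$ such that:

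- **(S1)** for every vertex cover $K$ of $G$, the set $g(K)=\{g_v:v\in K\}$ sees all of $T$;
- **(S2)** there is a map $\pi\colon T\to V$ with $\pi(g_v)=v$ for all $v$, such that $\pi(q)\in e$ whenever $q$ sees $w_e$.

We call $w_e$ the **witness** of $e$. In the discrete version, we take the $g_v$ as candidates and the $w_e$ as targets. Our main result is proved in section 3.

**Theorem 1.** *Every simple planar graph with $n\ge2$ vertices, none isolated, is simulated by a terrain with $O(n)$ vertices.*

No edge is subdivided and no auxiliary guard is needed, so ratios between solutions are preserved exactly. For orthogonal terrains we prove a more restricted statement in section 4.

**Theorem 2.** *Let $G$ be a subgraph of the square grid with $n\ge1$ vertices. Some orthogonal terrain with $O(n)$ vertices simulates the disjoint union of $G$ and at most $15n$ single vertices with loops.*

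### 2.2 Algorithmic consequences

The first corollary answers the question of [9]. We identify each $v$ with $g_v$.

**Corollary 1.** *Let $G=(B,R;E)$ be a planar bipartite graph without isolated vertices. On some terrain, $B$ and $R$ are guard sets whose exchange graphs are exactly the bipartite graphs on $(B,R)$ that contain $G$. If $G$ is $\lambda$-expanding then $B$ is $\lambda$-locally optimal, and if $G$ has a matching that covers $R$ then $R$ is optimal.*

Take for $G$ the $k\times k$ grid with $k$ even. We obtain two disjoint optimal guard sets, with $n=k^2$ guards in total, all of whose exchange graphs contain that grid. Their balanced separators therefore have size $\Omega(\sqrt n)$, the largest order possible in planar graphs [12].

**Corollary 2.** *For every integer $\lambda\ge3$, the locality gap of terrain guarding at radius $\lambda$ is exactly $\gamma(\lambda)$. In particular, radius $\Theta(\varepsilon^{-2})$ is necessary and sufficient to guarantee a $(1+\varepsilon)$-approximation.*

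Katz [10] adapted the planar analysis to vertex guarding of the vertices or the boundary of a **weakly visible** polygon, in which every point is seen from some point of one fixed edge. That analysis is tight too.

**Corollary 3.** *For every integer $\lambda\ge3$, guarding the vertices, the boundary or the whole of a weakly visible polygon from its vertices has locality gap at least $\gamma(\lambda)$.*

Nor does the exponent improve when all edges are axis-parallel.

**Corollary 4.** *There is a constant $c>0$ such that, for every integer $\lambda\ge1$, there are orthogonal terrains with arbitrarily large optimum that have a $\lambda$-locally optimal guard set of size at least $(1+c\lambda^{-1/2})\,\mathrm{OPT}$.*

## 3 Proof of Theorem 1

We write $x(p),y(p)$ for the coordinates of a point $p$, and identify non-vertical lines with affine functions. A **wedge** is a region $\{y\ge\max(\ell(x),r(x))\}$, where the line $\ell$ has negative slope and the line $r$ has positive slope.

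We first represent vertices by points and edges by wedges, so that each wedge touches the two points of its edge and avoids all other points and apexes. The terrain is then a slight deformation of the boundary of the union of the wedges.

*Wedge systems.* A **wedge system** is a finite set $Z$ of points with distinct abscissas and the following properties.

1. Every $p\in Z$ except the leftmost has a **left line** $\ell_p$. It passes through $p$ and through one point of $Z$ to the left of $p$, the **left parent** of $p$. All other points of $Z$ to the left of $p$ are strictly below $\ell_p$.
2. Symmetrically, every $p\in Z$ except the rightmost has a **right line** $r_p$ and a **right parent**.
3. The extreme points are $(-1,0)$ and $(1,0)$, and they are each other's parents. For every other $p$, the slope of $\ell_p$ is negative and that of $r_p$ is positive.

Thus each non-extreme point $p$ is the apex of a wedge that meets $Z$ only in $p$ and its two parents.

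A **gap** is a pair $(z,z')$ of points of $Z$ that are consecutive from left to right. Let $U$ consist of $z$ and the points to its left. From right to left, the vertices of the upper convex hull of $U$ are $a_1=z$, its left parent $a_2$, the left parent $a_3$ of $a_2$, and so on. The line $\ell_{z'}$ supports $U$ from above at a single point, so the left parent of $z'$ is one of these vertices, say $a_m$.

We call $(a_1,\dots,a_m)$ the **left chain** of the gap. Symmetrically, its **right chain** $(b_1,\dots,b_k)$ follows right parents from $b_1=z'$ to the right parent $b_k$ of $z$.

The key fact is that a new point may choose its two parents independently in these chains.

**Lemma 1.** *For all $i\le m$ and $j\le k$, we can add a point $p$ with $x(z)<x(p)<x(z')$, left parent $a_i$ and right parent $b_j$, and obtain a wedge system in which all earlier lines and parents are unchanged. The left and right chains of the new gaps are*
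$$\begin{aligned}
(z,p)&:\quad (a_1,\dots,a_i)\ \text{ and }\ (p,b_j,\dots,b_k),\\
(p,z')&:\quad (p,a_i,\dots,a_m)\ \text{ and }\ (b_1,\dots,b_j).
\end{aligned}$$
*The chains of the other gaps do not change.*

*Proof.* Put $\ell_h=\ell_{a_h}$ for $h<m$, and $\ell_m=\ell_{z'}$. These lines support $U$ from above. Their slopes increase strictly with $h$ and are at most $0$. Let $\ell_0$ be the vertical line through $z$, with slope $-\infty$.

Both $\ell_{i-1}$ and $\ell_i$ pass through $a_i$. Choose a line $\ell$ through $a_i$ with slope strictly between theirs. Its slope is negative, and all of $U\setminus\{a_i\}$ is strictly below it. Moreover $a_i$ is on or below $\ell_m$, and $\ell$ has smaller slope than $\ell_m$, so
$$\ell(x)<\ell_{z'}(x)\qquad\text{for all }x>x(a_i).\tag{1}$$
Hence $\ell$ passes through or above $z$, and strictly below $z'$.

Choose a line $r$ through $b_j$ symmetrically. It passes strictly below $z$, and through or above $z'$. Therefore $\ell$ and $r$ cross at a point $p$ with $x(z)<x(p)<x(z')$, and they are valid left and right lines for $p$.

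We must check that $p$ is strictly below $\ell_q$ for every $q\in Z$ to its right. By (1), $p$ is strictly below the segment $a_mz'$. Both ends of this segment are on or below $\ell_q$, which proves the claim. Right lines are handled symmetrically. As no parent changes, the statements about chains follow from their definition. □

Each new slope is chosen from an open interval, so we may keep the slopes of all added lines distinct.

*Inserting a triangulation.* A **patch** is a simple plane graph with triangular inner faces, bounded by a cycle $u_1\dots u_mv_1\dots v_k$, where $m,k\ge1$ and both $u_1\dots u_m$ and $v_1\dots v_k$ are induced paths. Suppose that its boundary vertices have been identified with points of a wedge system. The patch **fits** a gap if $(u_1,\dots,u_m)$ is a subsequence of the left chain and $(v_1,\dots,v_k)$ is a subsequence of the right chain. A point **represents** an edge if its parents are the two ends of that edge.

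Induction on triangulated discs bounded by chordless paths goes back to Whitney [15]. The left-to-right order that we obtain is also related to the book embeddings of Di Giacomo et al. [6], in which an edge may cross the spine once, between its ends.

**Lemma 2.** *If a patch fits a gap, then insertions inside that gap can provide a point for each inner vertex and a further point representing each inner edge.*

*Proof.* We use induction on the number of inner faces. If there is only one, there is nothing to insert.

Suppose that the boundary cycle has a chord. Since the two paths are induced, the chord has the form $u_iv_j$. Represent it by inserting a point with parents $u_i$ and $v_j$. The chord splits the patch into two patches, with paths
$$(u_1,\dots,u_i),\ (v_j,\dots,v_k)\qquad\text{and}\qquad(u_i,\dots,u_m),\ (v_1,\dots,v_j).$$
By Lemma 1 they fit the two new gaps, and induction applies to each.

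Now suppose that there is no chord. The third vertex $c$ of the inner face at the edge $v_ku_1$ is then an inner vertex, as otherwise this face would be the whole patch. Let $i$ be the largest index such that $u_i$ is adjacent to $c$. The path $u_icv_k$ splits the patch into two parts, with paths
$$(u_1,\dots,u_i),\ (c,v_k)\qquad\text{and}\qquad(c,u_i,\dots,u_m),\ (v_1,\dots,v_k).$$
By the choice of $i$, all four paths are induced, so both parts are patches. Insert a point for $c$ with parents $u_i$ and $v_k$. The first patch fits the new gap on the left of $c$, and the second fits the new gap on its right.

In the left gap, insert a point with parents $u_i$ and $c$. The first patch fits the gap on the left of this point. In the right gap, insert a point with parents $c$ and $v_k$. The second patch fits the gap on the right of this point. The edges $u_ic$ and $cv_k$ are now represented, and induction applies to both patches. □

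Let $G=(V,E)$ be as in Theorem 1. Draw it inside a new triangle $u_1u_2v_1$ and add edges to obtain a simple triangulation. Start from the wedge system with the two points $u_2=(-1,0)$ and $v_1=(1,0)$, and insert $u_1$ between them. The gap $(u_1,v_1)$ has chains $(u_1,u_2)$ and $(v_1)$, so the triangulation fits it.

Apply Lemma 2 and keep only the points that correspond to vertices and edges of $G$. We obtain points $g_v$ and $w_e$ with distinct abscissas, and functions $\omega_e=\max(\ell_{w_e},r_{w_e})$, with the following property.

**(W)** For each edge $e=uv$, the graph of $\omega_e$ has its corner at $w_e$ and passes through $g_u$ and $g_v$, one on each side of $w_e$. It passes strictly above all other points $g_{v'}$ and $w_{e'}$.

*Construction of $T$.* The lower envelope of the $\omega_e$ is not yet suitable, because a guard placed where two of them cross would see two witnesses. We therefore lower each $\omega_e$ away from its three points.

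By (W), we can choose short closed intervals $J_e$ centered at the $x(w_e)$ such that $\omega_{e'}>\omega_e$ on $J_e$ for all $e'\ne e$. We take them pairwise disjoint and free of the abscissas $x(g_v)$. For $e=uv$ and $\delta>0$, define
$$F_e=J_e\cup\{x(g_u),x(g_v)\},\qquad f_e(x)=\omega_e(x)-\delta\cdot\operatorname{dist}(x,F_e),\qquad f=\min_{e\in E}f_e .$$
For small $\delta$, we still have $f_{e'}>\omega_e$ on $J_e$ when $e'\ne e$, and $f_e(x(g_v))>y(g_v)$ when $v\notin e$. Hence $f=\omega_e$ on $J_e$. As no vertex is isolated, each $g_v$ lies on the graph of $f$, and it is a concave corner of that graph.

For small $\delta$, each $f_e$ also decreases up to $x(w_e)$, increases afterwards, and tends to $+\infty$ on both sides. So for large $Y$, the set $\{x:f(x)\le Y\}$ is an interval with all the $F_e$ in its interior. Let $T$ be the graph of $f$ over this interval.

*Vertex covers see everything.* Fix $e=uv$ with $g_u$ to the left of $w_e$. We claim that, for small $\delta$, the point $g_u$ is on or above the line of every linear piece of $f_e$.

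There are four pieces to the left of $w_e$. Two of them have $g_u$ as an endpoint, and the one over $J_e$ lies on $\ell_{w_e}$, which contains $g_u$. The remaining one lies on the line $\ell_{w_e}(x)-\delta(\min J_e-x)$, which passes below $g_u$. The lines of the pieces to the right of $w_e$ tend to $r_{w_e}$ as $\delta\to0$, and $g_u$ is strictly above $r_{w_e}$. This proves the claim.

It follows that the region $\{y\ge f_e(x)\}$ is star-shaped about $g_u$, and by symmetry about $g_v$. The region $\{y\ge f(x)\}$ is the union of these regions, so each of its points is seen by both ends of some edge. This gives (S1), in a stronger form:
$$g(K)\text{ sees all of }\{y\ge f(x)\}\text{ for every vertex cover }K.\tag{2}$$

*Other guards are no better.* Let $q\in T$ see $w_e$, where $e=uv$. Since $f=\omega_e$ near $w_e$, the segment $w_eq$ starts inside the wedge of $e$, and so $y(q)\ge\omega_e(x(q))$. But $y(q)\le f_e(x(q))$, which forces $x(q)\in F_e$. Thus $q=g_u$, or $q=g_v$, or $q$ lies over $J_e$.

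Set $\pi(g_v)=v$, map the points over $J_e$ to an end of $e$, and define $\pi$ arbitrarily elsewhere. This proves (S2).

*Size of $T$.* Restrict each $f_e$ to $(-\infty,x(w_e)]$. The slopes of the $\ell_{w_e}$ are distinct, so for small $\delta$ the difference of two such restrictions is strictly monotone on their common domain. Their lower envelope therefore contains no alternation $e,e',e,e'$. It is a Davenport–Schinzel sequence of order two, with at most $2|E|-1$ terms [14].

Each restriction has three breakpoints, so this envelope has $O(|E|)$ linear pieces. The same holds for the restrictions to $[x(w_e),\infty)$. As $f$ is the minimum of the two envelopes, $T$ has $O(|E|)=O(n)$ vertices. This proves Theorem 1. □

*Remark.* The construction can be carried out in polynomial time. Choosing slopes by bisection gives them $O(n)$ bits each. The coordinates then solve a linear system with these coefficients, and the $J_e$ and $\delta$ are subject to polynomially many linear inequalities. Theorem 1 is thus also a linear-size reduction from planar vertex cover, which gives a short proof of the hardness result of [11].

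## 4 Proof of Theorem 2

We place the rows of the grid alternately on the two sides of a valley, a layout due to King and Krohn [11]. Our witnesses follow an idea of Bonnet and Giannopoulos [3]: a tiny ledge, surrounded by parts that are watched by guards forced into narrow pits.

*The valley.* For $s\ne0$, let $P(s)=(1/s,-s^2)$, a point of the curve $y=-1/x^2$. For $0<a\le b$, define the line
$$\ell_{ab}(x)=ab(a+b)\,x-(a^2+ab+b^2).$$
The height of $P(s)$ above this line is
$$-s^2-\ell_{ab}(1/s)=-\frac{(s-a)(s-b)(s+a+b)}{s}.\tag{3}$$
So $\ell_{ab}$ contains $P(a)$, $P(b)$ and $P(-a-b)$. The curve is on or above $\ell_{ab}$ exactly when $x\le-1/(a+b)$ or $1/b\le x\le1/a$.

Assume that the vertices of $G$ are pairs $(i,j)$ with row $i\ge0$ and column $0\le j<k$. Give every such pair the **parameter** $s(i,j)=(-2)^i(k+j)$, and put $g_v=P(s(v))$. Different rows use disjoint ranges of $|s|$, so no parameter lies strictly between those of two neighbors in a row. Passing to the next row multiplies the parameter by $-2$.

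Each edge $e$ receives a line $\ell_e$, an apex $w_e$ on that line, and a **sector**
$$W_e=\{x\ge x(w_e),\ y\ge\ell_e(x)\}.$$
We describe the edges whose end of smallest row index has a positive parameter. The others are treated by reflection in the $y$-axis.

- A **column edge** joins parameters $a$ and $-2a$. Take $\ell_e=\ell_{aa}$ and, for the moment, $w_e=P(-2a)$.
- A **row edge** joins parameters $a<b$. Take $\ell_e=\ell_{ab}$ and $-1/(2a)<x(w_e)<-1/(a+b)$. By (3), $P(-2a)$ is strictly above $\ell_e$. So we can take $x(w_e)$ close enough to $-1/(2a)$ that $w_e$ is strictly below the chord $P(-2a)P(-2b)$.

Call the $g_v$ and $w_e$ **marked points**. They all lie on or below the curve. Hence a marked point in $W_e$ has its abscissa in $[x(w_e),-1/(a+b)]$ or in $[1/b,1/a]$, where $b=a$ for a column edge.

For a column edge, these are just the abscissas of its two ends. For a row edge, the first interval lies in $(-1/(2a),-1/(2b))$, over which $w_e$ is the only marked point. Over the interior of the second interval there is at most one marked point. It is the witness of a row edge of the previous row, and it was placed strictly below the chord $P(a)P(b)$. So for $e=uv$, every marked point in $W_e$ coincides with $w_e$, $g_u$ or $g_v$.

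We now make two perturbations, each small enough that points outside a sector stay outside.

First, move the witness of every column edge slightly downwards, turning its line about $P(a)$. This witness is now strictly below the point $g_v$ with which it coincided. Any other sector that contains $g_v$ has $g_v$ on its slanted side, and so does not contain the witness.

Second, make every line slightly less steep. For a column edge, turn it about $w_e$. For a row edge, turn it about its point on the $y$-axis, letting $w_e$ rise vertically with it. We arrive at the following properties.

- **(O1)** For $e=uv$, the marked points in $W_e$ are exactly $w_e$, $g_u$ and $g_v$.
- **(O2)** For a column edge, one end is directly above $w_e$. The other end is interior to $W_e$, across the $y$-axis.
- **(O3)** For a row edge, both ends are interior to $W_e$, across the $y$-axis. The nearer end is strictly below the segment from $w_e$ to the farther end.

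The last assertion holds because $w_e$ is now above the line through the two ends. Two marked points share an abscissa only as in (O2).

*Construction of $T$.* Take a horizontal floor at least two units below all marked points. We erect thin rectangular **towers** on it, using a small $\delta>0$. For a marked point $(x,y)$ with $x<0$ the towers are as follows; for $x>0$ they are reflected.

- A point $g_v$ gets a tower over $[x-\delta,x]$ with top at height $y$.
- A witness $w_e$ whose line has slope $\sigma$ gets a tower over $[x,x+\delta^2]$ with top at height $y$. This top is the **ledge** of $e$. It also gets a **lip**, a tower over $[x+\delta,x+2\delta]$ with top at height $y+\sigma\delta$.
- The witness of a row edge gets a third tower, over $[x-\delta,x]$, with top at height $y+\delta$.

For both kinds of edge, a vertical **wall** rises from $w_e$, and the near top corner of the lip lies on $\ell_e$. Let $T_0$ be the outline of the floor and towers, cut off so that it begins and ends on the floor. There are at most $n+3|E|\le7n$ towers, so $T_0$ has at most $14n+1\le15n$ horizontal edges.

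To obtain $T$, dig a rectangular **pit** of depth $1$ in the middle of every horizontal edge of $T_0$ other than the ledges. A pit includes its two rim corners. We make it so narrow that any line of sight leaving it from a bottom corner rises above the whole terrain while still over that horizontal edge. A bottom corner is then seen only from its own pit.

Each pit stands for one new vertex with a loop. The point of that vertex is a rim corner, and the witness of the loop is a bottom corner.

The towers of a marked point lie within distance $O(\delta)$ of the downward ray from that point. Each sector is closed and is mapped into itself by upward translations. So (O1) gives, for small $\delta$ and $e=uv\in E$:
$$\text{only the towers of }w_e,\ g_u\text{ and }g_v\text{ come within distance }\delta\text{ of }W_e.\tag{4}$$

*Vertex covers see everything.* The guard at a rim corner sees its pit, what remains of the horizontal edge in which the pit was dug, and any vertical edge rising from an end of that edge. Every vertical edge of $T_0$ rises from a horizontal edge. Thus only the ledges and walls remain. We show that each end of $e$ sees the ledge and the wall of $e$, assuming by symmetry that $x(w_e)<0$.

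This is clear for an end directly above $w_e$. Let $g$ be an end interior to $W_e$, and consider a segment from $g$ to a point of the ledge or wall. It stays within distance $\delta^2$ of $W_e$, so only the towers listed in (4) could block it. The tower of $g$ lies beyond $g$, the tower that carries the wall lies behind the wall, and the segment never passes below the ledge.

Let $\sigma'>\sigma$ be the slope of $w_eg$. Over the lip, the segment has height at least $y(w_e)+\sigma'(\delta-\delta^2)$. For small $\delta$ this exceeds $y(w_e)+\sigma\delta$, so the lip does not block it.

Finally, if $e$ is a row edge, we must consider the tower of its other end. If $g$ is the nearer end, the segment does not reach that tower. If $g$ is the farther end, then by (O3) the segment passes above that tower for small $\delta$. This proves (S1).

*Other guards are no better.* Let $q\in T$ see $w_e$, where $e=uv\in E$ and again $x(w_e)<0$. The wall and the ledge force $x(q)\ge x(w_e)$ and $y(q)\ge y(w_e)$. If $x(q)\le x(w_e)+\delta$, then $q$ is on the wall, the ledge or the lip. Otherwise the lip forces $q\in W_e$. In either case, by (4), $q$ belongs to a tower of $w_e$, $g_u$ or $g_v$.

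Every pit in these towers has its rim strictly higher than $w_e$. Outside its own pit, a point of a pit sees nothing lower than the rim. So $q$ is not in a pit.

Let $\pi$ map each pit to its own looped vertex. Map to $v$ the remaining points of the tower of $g_v$, and of the towers of the witness directly below $g_v$ if there is one. Map the remaining points of the towers of a row edge's witness to an end of that edge. Extend $\pi$ arbitrarily. Then (S2) holds, which proves Theorem 2. □

## 5 Algorithmic consequences

### 5.1 From vertex covers to guard sets

**Lemma 3.** *If $T$ simulates $G$, then a minimum guard set of $T$ and a minimum vertex cover of $G$ have the same size. If $K$ is a $\lambda$-locally optimal vertex cover, then $g(K)$ is a $\lambda$-locally optimal guard set.*

*Proof.* In all four versions, the $g_v$ are candidates and the $w_e$ are targets. So $g$ maps vertex covers to guard sets by (S1), and $\pi$ maps guard sets to vertex covers by (S2). Neither map increases cardinality, which proves the first claim.

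Suppose that a guard set $\mathscr S'$ satisfies $|\mathscr S'|<|K|$ and $|g(K)\setminus\mathscr S'|\le\lambda$. The vertex cover $\pi(\mathscr S')$ is smaller than $K$, and it contains every $v$ with $g_v\in\mathscr S'$. Hence $|K\setminus\pi(\mathscr S')|\le\lambda$, and $K$ is not $\lambda$-locally optimal. □

As in [9], we use the fact that $B$ is a $\lambda$-locally optimal vertex cover of any $\lambda$-expanding graph on $(B,R)$. Indeed, a vertex cover that omits $B'\subseteq B$ must contain $N(B')$.

### 5.2 Exchange graphs and the locality gap

*Proof of Corollary 1.* Take the terrain of Theorem 1. Both $B$ and $R$ are vertex covers, hence guard sets. By (S2), only the ends of $e$ can see $w_e$ among $B\cup R$, so every exchange graph contains $e$.

Conversely, let $q\in T$. By (S1), the vertices that do not see $q$ do not form a vertex cover. So both ends of some edge see $q$. Hence $G$, and every bipartite graph on $(B,R)$ containing it, is an exchange graph.

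The last two claims follow from Lemma 3, since a matching that covers $R$ shows that $R$ is a minimum vertex cover. □

*Proof of Corollary 2.* The upper bound is the usual argument. Let $\mathscr S$ be $\lambda$-locally optimal, let $\mathscr O$ be optimal, and take a planar exchange graph from Theorem A. For every $B'\subseteq\mathscr S\setminus\mathscr O$, the set $(\mathscr S\setminus B')\cup N(B')$ is a guard set, so the graph is $\lambda$-expanding. Thus $|\mathscr S\setminus\mathscr O|\le\gamma(\lambda)|\mathscr O\setminus\mathscr S|$. As $\gamma(\lambda)\ge1$, we get $|\mathscr S|\le\gamma(\lambda)|\mathscr O|$.

For the lower bound, take any $\lambda$-expanding planar graph on $(B,R)$ with $B\ne\emptyset$. Delete its isolated vertices, which all lie in $R$. Corollary 1 gives a terrain with a $\lambda$-locally optimal guard set of size $|B|$ and with $\mathrm{OPT}\le|R|$. Taking the supremum gives $\gamma(\lambda)$. The statement about $\varepsilon$ follows from Theorem B. □

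Disjoint copies of a graph give arbitrarily large instances with the same ratio. When $\mathscr C$ is finite, these poor solutions are also reachable from the trivial solution $\mathscr C$: deleting the other candidates one at a time is a valid run of local search.

### 5.3 Weakly visible polygons

*Proof of Corollary 3.* In the construction of section 3, the region $\{f(x)\le y\le Y\}$ is a simple polygon that is weakly visible from its top edge. Its vertices are those of $T$, and two of its points see each other in the polygon exactly when they do so above $T$. By (2), every vertex cover sees the whole polygon. The proofs of Lemma 3 and of the lower bound in Corollary 2 now apply unchanged. □

### 5.4 Orthogonal terrains

The graphs of [9] are obtained from a grid by splitting a sparse set of vertices of $B$, so Theorem 2 does not apply to them directly. We delete a sparse set of vertices of $R$ instead, and adapt the isoperimetric argument of [9].

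Let $L\ge10$ be even and let $t\ge4L$. Let $B$ be the set of points of $\{0,\dots,tL-1\}^2$ with even coordinate sum, and let $D=(4,5)+L\mathbb Z^2$. Write $N_0$ for neighborhoods in the full grid $\mathbb Z^2$, and put $R=N_0(B)\setminus D$. Let $G$ be the subgraph of the grid induced by $B\cup R$. Then
$$|B|=\frac{t^2L^2}{2},\qquad |R|=|B|+2tL-t^2\le|B|-\frac{t^2}{2}.\tag{5}$$

**Lemma 4.** *If $180\lambda\le L^4$, then $G$ is $\lambda$-expanding.*

*Proof.* Let $B'\subseteq B$ with $|B'|\le\lambda$. Put $S=B'\cup N_0(B')$, so that $|S|\le5\lambda\le L^4/36$. Let $\partial$ be the number of edges of $\mathbb Z^2$ leaving $S$. Counting edges at $N_0(B')$ gives $\partial=4|N_0(B')|-4|B'|$, and hence
$$|N(B')|=|B'|+\frac{\partial}{4}-|D\cap S|.$$
Every row or column that meets $S$ contains at least two edges leaving $S$. The product of the numbers of such rows and columns is at least $|S|$, so $\partial\ge4\sqrt{|S|}$.

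Partition $\mathbb Z^2$ into **blocks**, the translates of $\{0,\dots,L-1\}^2$ by $L\mathbb Z^2$. Each contains one point of $D$. If that point is in $S$, then the block contains a point of $B'$ together with its four neighbors. So $S$ meets three rows and three columns of the block.

If none of these six is contained in $S$, then at least six edges inside the block leave $S$. Otherwise one of them, say a row, is contained in $S$, and then $S$ meets every column of the block. In that case either six columns contain an edge leaving $S$, or at least $L-5\ge L/2$ columns are contained in $S$.

So every block whose point of $D$ lies in $S$ contains six edges leaving $S$ or $L^2/2$ points of $S$. Therefore
$$|D\cap S|\le\frac{\partial}{6}+\frac{2|S|}{L^2}\le\frac{\partial}{6}+\frac{\sqrt{|S|}}{3}\le\frac{\partial}{6}+\frac{\partial}{12}=\frac{\partial}{4},$$
which gives $|N(B')|\ge|B'|$. □

*Proof of Corollary 4.* Let $L$ be the least even integer with $L\ge10$ and $L^4\ge180\lambda$. Then $L\le10\lambda^{1/4}$. Apply Theorem 2 to $G$, and let $H$ be the set of looped vertices. We have $|H|\le15(|B|+|R|)\le30|B|$.

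Every vertex cover contains $H$. So by Lemmas 3 and 4, $g(B\cup H)$ is a $\lambda$-locally optimal guard set, while $\mathrm{OPT}\le|R|+|H|$. By (5),
$$\frac{|B|+|H|}{\mathrm{OPT}}\ge1+\frac{t^2/2}{31|B|}=1+\frac{1}{31L^2}\ge1+\frac{1}{3100\sqrt\lambda}.$$
The optimum is at least the vertex cover number of $G$, which tends to infinity with $t$. □

## 6 Perspectives and open questions

Corollary 1 leaves no room for a refinement of Theorem A. An exchange graph between a $\lambda$-locally optimal solution and an optimal one must be $\lambda$-expanding. By Hall's theorem, it must also have a matching that covers the optimal side. Every planar graph with these two properties is forced by some terrain. Any progress on $\gamma(\lambda)$, in either direction, therefore applies to terrain guarding with no loss.

For orthogonal terrains our lower bound has the same order as $\gamma(\lambda)-1$, but a smaller constant. The construction uses forced guards and handles only subgraphs of the grid.

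**Question.** Is the locality gap of orthogonal terrain guarding strictly smaller than $\gamma(\lambda)$ for some $\lambda$? In particular, is it less than $8$ at radius $3$?
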